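# Sharp Feasibility Rates for Accelerated Dual Methods under Hölder-Continuous Hessians

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how fast the last Lagrangian minimizer of an accelerated dual method becomes feasible in a linearly constrained, strongly convex program. The usual guarantee, $\mathcal O(1/k)$, is the square root of the dual rate. We show that the true worst-case rate is set by the Hölder exponent $\alpha$ of the objective's Hessian, and we compute it. For dual Nesterov iterations with damping $r\ge3$, $r\ne4$, and step size at most half the inverse dual Lipschitz constant, the constraint violation is of exact order $k^{-\gamma}$. Here $\gamma=\min\{(2+2\alpha)/(2-\alpha),7/4\}$ for $r=3$, and $\gamma=\min\{(1+\alpha)/(1-\alpha),2\}$ for $r>4$. Thus, for $r>4$, a $1/3$-Hölder Hessian gives $\mathcal O(1/k^2)$ feasibility and objective error without averaging or restarts, and no smaller exponent does. We also find the exponents of the underlying Euclidean Euler-Lagrange flow, with a logarithmic gap at one value of $\alpha$. The upper bounds do not depend on the dimension or on the smallest singular value of the constraint matrix. The lower bounds use horizon-dependent objectives whose condition number is arbitrarily close to one.**

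## I. Introduction

Network resource allocation and embedded predictive control lead to problems of the form

$$p^\star=\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax=b. \tag{1}$$

Dual methods suit these problems because the Lagrangian is often easy to minimize. Their natural output is the current Lagrangian minimizer $x_k$. It meets every optimality condition except feasibility, so its quality is measured by $\|Ax_k-b\|$.

Fazlyab, Koppel, Ribeiro and Preciado [1] derived accelerated dual methods from the Bregman Lagrangian of [2]. Each of their three theorems bounds the constraint violation by the square root of the dual gap. A dual rate $\mathcal O(1/k^2)$ thereby becomes a feasibility rate $\mathcal O(1/k)$. The same last-iterate rate appears in [3], [4], although [4] reports that the last iterate usually outperforms averages in practice.

The known improvements change either the output or the method. Averaging gives $\mathcal O(1/k^2)$ [4], as do primal-dual schemes with momentum in the primal variable [5], [6]. The best iterate attains $\mathcal O(k^{-3/2})$ [7]; see [8] for an exact analysis. For the last gradient on general smooth convex functions, computations point to the rate $1/k$ [9], and [10] studies obstructions to horizon-independent acceleration. On quadratics, by contrast, explicit formulas give much faster decay [11], [12].

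In [1], a Lipschitz primal Hessian is assumed in order to build a dual Newton method. This suggests a question about the first-order method: *how smooth must the objective be for the square root to disappear?* We answer it for the Euler-Lagrange flow of [1] with Euclidean kinetic energy, and for its Nesterov discretization. If $f$ is strongly convex with an $\alpha$-Hölder Hessian, the worst-case feasibility exponents in the two main damping regimes are as follows.

| damping | flow | iteration |
|---|---|---|
| $r=3$ | $\min\{\frac{2}{2-\alpha},\frac32\}$ | $\min\{\frac{2+2\alpha}{2-\alpha},\frac74\}$ |
| $r>4$ | $\min\{\frac1{1-\alpha},2\}$ | $\min\{\frac{1+\alpha}{1-\alpha},2\}$ |

We also cover $3<r<4$. The iteration uses at most half the usual step size, and the flow's upper bound carries a logarithm where the two entries of its minimum coincide. The exponent $2$ is the best possible for first-order methods, even on quadratics [13].

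The upper bounds (Sections III and IV) come from an energy that measures only the fast oscillations of the synthetic mechanical system. The lower bounds (Section V) come from objectives that move energy from slow oscillations to fast ones. We borrow three ideas from partial differential equations: freezing Hölder coefficients over one period [14], estimating an energy flux across scales [15], and engineering an energy cascade [16].

## II. Linearly Constrained Convex Optimization

### A. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_M^2=\langle u,Mu\rangle$ for $M\succeq0$. The positive constants $C,c$ may change from line to line. They depend only on $r$ unless we say otherwise. We write $X\asymp Y$ if $cY\le X\le CY$.

### B. Problem Statement

**Assumption 1 (Hölder Hessian)** *The system $Ax=b$ is solvable. The function $f$ is twice continuously differentiable, $\nabla^2f\succeq m_fI$ with $m_f>0$, and for some $\alpha\in[0,1]$,*
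$$\|\nabla^2f(x)-\nabla^2f(y)\|\le C_f\|x-y\|^\alpha\quad\text{for all }x,y.$$

Let $\bar x(\lambda)$ minimize $f(x)+\lambda^\top(Ax-b)$, let $d(\lambda)$ be the minimum value, and put $\phi=p^\star-d$. As in [1, Lemma 1],

$$\nabla\phi(\lambda)=b-A\bar x(\lambda),\qquad \nabla^2\phi(\lambda)=A[\nabla^2f(\bar x(\lambda))]^{-1}A^\top. \tag{2}$$

Fix $L$ with $\nabla^2\phi\preceq\frac L2I$, for instance $L=2\|A\|^2/m_f$. Fix also $r\ge3$ with $r\ne4$. The *flow* is

$$\ddot\lambda_t+\frac rt\dot\lambda_t=\frac1L\big(A\bar x(\lambda_t)-b\big),\qquad\dot\lambda_0=0. \tag{3}$$

This is the system (21) of [1] with Euclidean kinetic energy, and $r=3$ is their polynomial scaling $p=2$. The *iteration* starts from $\nu_0=\lambda_0$ and reads

$$\nu_{k+1}=\lambda_k+\frac1L\big(A\bar x(\lambda_k)-b\big),\qquad\lambda_{k+1}=\nu_{k+1}+\beta_{k+1}(\nu_{k+1}-\nu_k), \tag{4}$$

where $\beta_k=(k-1)/(k+r-1)$. This is the scheme of [1, Remark 1] with vanishing damping. Unlike Algorithm 1 of [1], it needs one Lagrangian minimization per step.

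In both cases the output is $x_t=\bar x(\lambda_t)$. Let $\lambda^\star$ be an optimal multiplier, and define

$$R=\|\lambda_0-\lambda^\star\|,\qquad\chi=\frac{C_f}{m_f}\Big(R\sqrt{L/m_f}\Big)^\alpha,\qquad\theta=\min\Big\{\frac r2-1,\,1\Big\}.$$

Our exponents are

$$\gamma_{\rm flow}=\frac1{1-\theta\min\{\alpha,\frac1{1+\theta}\}},\qquad\gamma_{\rm iter}=\frac{1+\bar\alpha}{1-\theta\bar\alpha},\quad\bar\alpha=\min\Big\{\alpha,\frac1{2+\theta}\Big\}. \tag{5}$$

In the proofs of the upper bounds, we translate and rescale so that $\lambda^\star=0$ and $L=R=m_f=1$. Then $C_f=\chi$.

To treat both methods together, set $\sigma=0$ for the flow and $\sigma=1$ for the iteration, whose times are integers. For the flow, put $\nu_t=\lambda_t$ and $v_t=\dot\lambda_t$. For the iteration, put $v_k=\nu_k-\nu_{k-1}$. In both cases, $G_t=\nabla\phi(\nu_t)$ and $g_t=\nabla\phi(\lambda_t)$. The next estimates are classical [11].

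**Lemma 1** *For $t\ge1$, we have $\|\lambda_t\|\le1$, $\phi(\nu_t)\le C/t^2$ and $\|v_t\|+\|g_t\|\le C/t$.*

*Proof:* See Appendix VII-A. ■

## III. Energy of the Fast Oscillations

### A. Local Quadratic Models

Primal smoothness makes the dual Hessian stable in a relative sense, however small its eigenvalues are.

**Lemma 2** *Let $Q=\nabla^2\phi(\lambda^\circ)$, let $\varrho>0$, and suppose that $\varepsilon=2\chi(2\varrho)^\alpha\le1/2$. Then $(1-\varepsilon)Q\preceq\nabla^2\phi\preceq(1+\varepsilon)Q$ on the set $\{\lambda:\|\lambda-\lambda^\circ\|_Q\le\varrho\}$. In particular, for $\lambda,\lambda'$ in this set,*
$$\nabla\phi(\lambda)-\nabla\phi(\lambda')=Q(\lambda-\lambda')+Q^{1/2}n,\qquad\|n\|\le\varepsilon\|\lambda-\lambda'\|_Q. \tag{6}$$

*Proof:* See Appendix VII-B. ■

### B. Lyapunov Analysis

Fix an integer time scale $\tau\ge2r$ and let $s=\tau^2$. For $Q\succeq0$, put $J=(I+sQ)^{-1}$ and $F=I-J$. With $Q=\nabla^2\phi(\nu_t)$, define

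$$N(t)=s\|G_t\|_J^2+\|v_t\|_F^2,\qquad X(t)=s\langle G_t,Jv_t\rangle,\qquad V(t)=N(t)+\frac rtX(t).$$

If $\phi$ is quadratic, $N$ weights the mechanical energy at frequency $\xi$ by $s\xi^2/(1+s\xi^2)$. It therefore measures the oscillations of period shorter than $\tau$. Its first term is then twice the gap between $d$ and the augmented dual function with penalty $s$.

Since $\nabla^2\phi\preceq I/2$, we have $sJ\succeq I$. With Lemma 1, this gives

$$\|G_t\|^2\le N(t),\qquad|X(t)|\le C\tau\sqrt{N(t)}/t. \tag{7}$$

For the iteration we also use $E_k=\|G_k\|^2+\langle v_k,\nabla^2\phi(\nu_k)v_k\rangle$.

**Proposition 1 (One period)** *Suppose that $t\ge\tau$, $N(t)\le a^2$, and $\epsilon=\chi a^\alpha$ is smaller than a suitable constant $c$. Then, for $t\le t'\le t+\tau$, we have $N(t')\le Ca^2$ and*

$$t'^rV(t')+\sigma ct^r\sum_{k=t}^{t'-1}E_k\le t^rV(t)+Ct^r\Big[\Big(\epsilon+\frac\sigma\tau\Big)a^2+\frac{\tau^2a}{t^3}\Big]. \tag{8}$$

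*For the iteration and $t\le k\le t'$, we also have*

$$\|g_k\|^2\le CE_k,\qquad E_{t'}\le(1+C\epsilon)(1+C\epsilon^2)^{t'-k}E_k. \tag{9}$$

*Proof:* See Appendix VII-C. ■

Thus nonlinearity changes the fast energy by a relative amount $\mathcal O(\epsilon)$ per period. If these amounts have a small sum, the energy decays as it would on a quadratic.

**Proposition 2** *There are constants $\Lambda,c_*>0$, depending only on $r$, with the following property. Let $K\ge4\tau$ and $a(t)=\Lambda\tau^\theta t^{-1-\theta}$, and suppose that*

$$S:=\chi\sum_{1\le j\le K/\tau}a(j\tau)^\alpha+\frac{\sigma K}{\tau^2}\le c_*. \tag{10}$$

*Then $N(t)\le a(t)^2$ on $[\tau,K]$. For the iteration, $\sum_{K/2\le k<K}E_k\le Ca(K)^2$.*

*Proof:* We first bound $N(\tau)$. At time $\tau$, put $u=sJG_\tau$ and $m^2=s\|G_\tau\|_J^2$. Then $\langle G_\tau,u\rangle=m^2$ and $\|u\|_Q\le m$. If $m>0$, apply Lemma 2 with $\varrho=\Lambda/\tau$, and let $\kappa=\min\{1/2,\varrho/m\}$. We get
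$$0\le\phi(\nu_\tau-\kappa u)\le\phi(\nu_\tau)-\kappa m^2/2.$$
For large $\Lambda$, Lemma 1 gives $\phi(\nu_\tau)<\varrho^2$, which forces $m^2\le4\phi(\nu_\tau)$. Hence $N(\tau)+|V(\tau)|\le C/\tau^2$.

Now suppose that $N(j\tau)\le a(j\tau)^2$ for all $j\le i$, and let $t\in[i\tau,(i+1)\tau]$ with $t\le K$. Sum (8) over the periods up to $t$. Since $t^ra(t)^2$ is nondecreasing, the first error terms add up to at most $CSt^ra(t)^2$. The last terms add up to
$$C\Lambda\tau^{r-2}\sum_{j\le i}j^{r-4-\theta}\le Ct^ra(t)^2/\Lambda .$$
Indeed, the series converges if $r<4$, and its partial sum is at most $Ci^{r-4}$ if $r>4$.

By (7) and $\tau/t^2\le a(t)/\Lambda$, we also have $|V(t)-N(t)|\le Ca(t)^2/\Lambda$. Therefore
$$N(t)+\sigma c\sum_{\tau\le k<t}(k/t)^rE_k\le C(S+1/\Lambda)\,a(t)^2.$$
Choosing $\Lambda$ large and then $c_*$ small closes the induction and proves both claims. ■

### C. Feasibility Along the Flow

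**Theorem 1** *Under Assumption 1, with $r\ge3$ and $r\ne4$, the flow (3) satisfies*
$$\|Ax_t-b\|\le C(r,\alpha,\chi)\,LR\,t^{-\gamma_{\rm flow}},\qquad t\ge2,$$
*provided that $\alpha\ne1/(1+\theta)$. If $\alpha=1/(1+\theta)$, the bound holds with an extra factor $(\log t)^{\theta(1+\theta)}$.*

*Proof:* In this proof and the next, constants may depend on $r,\alpha,\chi$. Lemma 1 covers $\alpha=0$ and bounded times. So let $\alpha>0$, and let the target time $K$ be large. Since $a(j\tau)=\Lambda\tau^{-1}j^{-1-\theta}$, the first term of $S$ is at most

$$C\tau^{-\alpha}\sum_{j\le K/\tau}j^{-(1+\theta)\alpha}. \tag{11}$$

Let $C_0$ be a large constant. Condition (10) then holds with the following choices.

- If $(1+\theta)\alpha>1$, take $\tau=\lceil C_0\rceil$.
- If $(1+\theta)\alpha=1$, take $\tau=\lceil C_0(\log K)^{1+\theta}\rceil$.
- If $(1+\theta)\alpha<1$, take $\tau=\lceil C_0K^\zeta\rceil$, where $\zeta=\frac{1-(1+\theta)\alpha}{1-\theta\alpha}$.

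In the last case, (11) is at most $CK^{1-(1+\theta)\alpha}\tau^{-(1-\theta\alpha)}$, and $a(K)\asymp K^{-1/(1-\theta\alpha)}$. In each case, (7) and Proposition 2 give $\|g_K\|\le a(K)$, which is the stated bound. ■

## IV. Discrete-Time Dual Acceleration

The iteration damps fast oscillations more strongly than the flow does. This gains a further power of $k$.

**Theorem 2** *Under Assumption 1, with $r\ge3$, $r\ne4$ and $\nabla^2\phi\preceq\frac L2I$, the iteration (4) satisfies, for all $k\ge1$,*
$$\|Ax_k-b\|\le C(r,\alpha,\chi)\,LR\,k^{-\gamma_{\rm iter}},\qquad|f(x_k)-p^\star|\le(\|\lambda^\star\|+R)\,\|Ax_k-b\|.$$

*Proof:* Again let $\alpha>0$ and let $K$ be large. Take $\tau=\lceil C_0K^\zeta\rceil$ with $\zeta=\frac{1-(1+\theta)\bar\alpha}{1-\theta\bar\alpha}\in[\frac12,1)$. Then $a(t)\le1$ for $t\ge\tau$, so we may replace $\alpha$ by $\bar\alpha$ in (11). Also, $K/\tau^2\le C_0^{-2}$. Hence (10) holds for large $C_0$, and $a:=a(K)\asymp K^{-1/(1-\theta\bar\alpha)}$.

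Let $T=\min\{\lfloor K/2\rfloor,\lceil a^{-2\bar\alpha}\rceil\}$, and apply (9) across the periods that meet $[K-T,K]$. There $\epsilon\le Ca^{\bar\alpha}$, so the factors $1+C\epsilon^2$ have a bounded product. The factors $1+C\epsilon$ have product at most $e^{CS}$.

Thus $E_K\le CE_k$ for $K-T\le k<K$. Averaging over these $k$ and using Proposition 2 gives
$$\|g_K\|^2\le Ca^2/T\le Ca^2\big(a^{2\bar\alpha}+1/K\big)\le Ca^{2+2\bar\alpha}.$$
The last step uses $\bar\alpha\le1/(2+\theta)$. This proves the first bound.

In the original variables, duality gives
$$-\langle\lambda^\star,Ax_k-b\rangle\le f(x_k)-p^\star\le-\langle\lambda_k,Ax_k-b\rangle.$$
By Lemma 1, $\|\lambda_k-\lambda^\star\|\le R$, and the second bound follows. ■

**Remark 1 (Method of multipliers)** Suppose only that $f+\frac\rho2\|Ax-b\|^2$ satisfies Assumption 1. Its dual Hessian has norm at most $1/\rho$. Theorem 2 then applies with $L=2/\rho$, and (4) is an accelerated method of multipliers.

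## V. Lower Bounds by an Energy Cascade

**Theorem 3** *Let $\alpha\in[0,1]$, $r\ge3$, $r\ne4$ and $\eta>0$. There are $c,K_0>0$, depending only on these numbers, such that the following holds for either method and every integer $K\ge K_0$. Some finite-dimensional problem (1) and some starting point satisfy Assumption 1, with*
$$\chi\le\eta,\qquad(1-\eta)I\preceq\nabla^2f\preceq(1+\eta)I,\qquad\|Ax_K-b\|\ge c\,LR\,K^{-\gamma}.$$
*Here $\gamma=\gamma_{\rm flow}$ for (3) and $\gamma=\gamma_{\rm iter}$ for (4).*

*Proof:* See Appendix VII-D. ■

The construction makes the per-period error in Proposition 1 actually occur. A packet of oscillations with amplitude $a$ is shifted upward in frequency by a relative amount of order at most $a^\alpha$ per period. It keeps its energy, so its dual gradient grows with its frequency. In the flow, the frequency reaches order one. In the iteration, the extra damping stops it at order $a^\alpha$.

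**Remark 2** The case $\alpha=0$ shows that the square-root bound for the flow in [1] cannot be improved under a bound on the condition number of $f$ alone. For $r>4$, both methods have exponent $2$ on quadratics, but exponent $1$ on objectives of condition number at most $1+\eta$.

## VI. Conclusion

For strongly convex objectives with Hölder Hessians, we found the worst-case feasibility exponents of the Euclidean accelerated dual flow and of its Nesterov discretization. With damping $r>4$, the last primal iterate matches the dual rate $\mathcal O(1/k^2)$ exactly when the Hölder exponent is at least $1/3$. We have not treated $r=4$, step sizes above half the inverse Lipschitz constant, or non-Euclidean kinetic energies. We also do not know whether the logarithm in Theorem 1 is necessary.

## VII. Appendix

### A. Proof of Lemma 1

For the flow, let $\mu_t=\lambda_t+t\dot\lambda_t/(r-1)$. By convexity and $r\ge3$, the quantity $t^2\phi(\lambda_t)+\frac12(r-1)^2\|\mu_t\|^2$ is nonincreasing. So $\|\mu_t\|\le1$ and $\phi(\lambda_t)\le C/t^2$. Since $\lambda_t$ is an average of earlier values of $\mu$, we get $\|\lambda_t\|\le1$ and then $\|v_t\|\le C/t$.

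For the iteration, let $q_k=(k+r-1)/(r-1)$ and $\mu_k=\nu_k+q_k(\lambda_k-\nu_k)$. Then $\mu_{k+1}=\mu_k-q_kg_k$. Convexity and the descent lemma give
$$q_k^2\phi(\nu_{k+1})+\tfrac12\|\mu_{k+1}\|^2\le(q_k^2-q_k)\phi(\nu_k)+\tfrac12\|\mu_k\|^2.$$
As $q_0=1$ and $q_k^2-q_k\le q_{k-1}^2$, the left side is at most $1/2$. The points $\nu_k,\lambda_k$ are convex combinations of the $\mu_j$, and $v_{k+1}=(\mu_{k+1}-\nu_k)/q_k$. This gives the bounds on $\lambda_k$, $\phi(\nu_k)$ and $v_k$.

In both cases, $\|g_t\|\le\|G_t\|+\|v_t\|$ and $\|G_t\|^2\le2\phi(\nu_t)$. ■

### B. Proof of Lemma 2

Move from $\lambda^\circ$ to $\lambda$ at constant speed in unit time, and let $H=\nabla^2f(\bar x)$ along the way. As long as $\bar x$ stays within $2\varrho$ of its initial value, $H$ lies between $1\pm\varepsilon/2$ times its initial value. By (2), $\nabla^2\phi$ then lies between $(1\pm\varepsilon)Q$.

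Since $H\dot{\bar x}=-A^\top(\lambda-\lambda^\circ)$, we have
$$\|\dot{\bar x}\|^2\le\|\dot{\bar x}\|_H^2=\|\lambda-\lambda^\circ\|^2_{\nabla^2\phi}\le\tfrac32\varrho^2.$$
So $\bar x$ never reaches distance $2\varrho$. Finally, write $\nabla^2\phi-Q=Q^{1/2}\Xi Q^{1/2}$ with $\|\Xi\|\le\varepsilon$, and integrate along a segment to obtain (6). ■

### C. Proof of Proposition 1

Freeze $Q=\nabla^2\phi(\nu_t)$, and with it $J$ and $F$. We use the elementary relations

$$F=sQJ\succeq Q,\quad Q=FQ+\frac Fs,\quad\tau\|Q^{1/2}n\|_J\le\|n\|,\quad\tau\|Ju\|_Q\le\min\{\|u\|_J,\|u\|_F\}. \tag{12}$$

Let $\hat\phi$ be the second-order Taylor polynomial of $\phi$ at $\nu_t$. Put $h=\phi-\hat\phi$, $\hat G=\nabla\hat\phi(\nu)$ and $\hat g=\nabla\hat\phi(\lambda)$. Define
$$\hat N=s\|\hat G\|_J^2+\|v\|_F^2,\quad M=\hat N+2h(\nu),\quad\hat X=s\langle\hat G,Jv\rangle.$$
At time $t'$, put $\hat V=M+(r/t')\hat X$.

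*Step 1: confinement.* Suppose that $\hat N\le4a^2$ from time $t$ up to some time in the period, and let $u=\nu-\nu_t$. Then $\|u\|_{FQ}=\tau\|\hat G-G_t\|_J\le3a$. Summing or integrating the velocity gives $\|u\|_F/\tau\le2a$. By (12), $\|u\|_Q\le5a$.

For the iteration, write $p=\beta_kv_k$, so that $\lambda_k=\nu_k+p$ and $v_{k+1}=p-g_k$. We have $\|p\|_Q\le2a$, and then (6) gives $\|g_k\|\le Ca$. So $\lambda_k$ and $\nu_{k+1}$ also lie within $Ca$ of $\nu_t$ in the $Q$-seminorm, and $\|v_{k+1}\|_F\le Ca$.

At all these points, Lemma 2 applies with $\varepsilon\le C\epsilon$. It gives

$$|h|\le C\epsilon a^2,\qquad\nabla h=Q^{1/2}n,\quad\|n\|\le C\epsilon a. \tag{13}$$

Lemma 1 also gives $|\hat X|\le C\tau a/t$. Steps 2 and 3 show that $M$ increases by at most $C\epsilon a^2$ over the period. So $\hat N\le2a^2$, and the supposition persists by continuity or induction.

*Step 2: the flow.* Differentiating at time $t'$ gives
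$$\dot M=-\frac{2r}{t'}\|v\|_F^2+2\langle g-\hat g,Jv\rangle,\qquad\dot{\hat X}=\|v\|_F^2-s\langle\hat G,Jg\rangle-\frac r{t'}\hat X.$$
By (12) and (13),
$$\langle g-\hat g,Jv\rangle=\mathcal O(\epsilon a^2/\tau),\qquad s\langle\hat G,Jg\rangle=s\|\hat G\|_J^2+\mathcal O(\epsilon a^2).$$
Since $t'\ge\tau$, it follows that

$$\dot{\hat V}\le-\frac r{t'}\hat V+C\Big(\frac{\epsilon a^2}\tau+\frac{\tau a}{t^3}\Big). \tag{14}$$

*Step 3: the iteration.* We drop the index $k$ and mark index $k+1$ by a plus sign. We have $M=2\phi-2\hat\phi_s+\|v\|_F^2$, where $\hat\phi_s=\hat\phi-\frac s2\|\nabla\hat\phi\|_J^2$. This quadratic has gradient $J\nabla\hat\phi$ and Hessian $JQ$. Let $D$ be the Bregman divergence of $\phi$. Expanding both functions at $\lambda$ gives the identity

$$\begin{aligned}M^+-M={}&-(1-\beta^2)\|v\|_F^2+2\langle g-\hat g,Jv^+\rangle-\|g\|_F^2\\&+\big(2D(\nu^+,\lambda)-\|g\|_{JQ}^2\big)-\big(2D(\nu,\lambda)-\|p\|_{JQ}^2\big).\end{aligned}$$

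By Lemma 2, (12) and $Q\preceq I/2$, the first bracket is at most $\frac34\|g\|_F^2$. The second is at least $\frac12\|p\|_{FQ}^2-C\epsilon a^2/s$. With $\mathcal D=\|g\|_F^2+\|p\|_{FQ}^2$, we obtain
$$M^+-M\le-(1-\beta^2)\|v\|_F^2-\tfrac14\mathcal D+C\epsilon a^2/\tau.$$

For the cross term,
$$\hat X^+-\hat X=\|v^+\|_F^2-s\langle\hat G,Jg\rangle-(1-\beta)\hat X.$$
Here $\|v^+\|_F^2=\|v\|_F^2+\mathcal O(a\sqrt{\mathcal D}+a^2/k)$. Since $\hat g=\hat G+Qp$, we also have
$$s\langle\hat G,Jg\rangle=s\|\hat G\|_J^2+\langle\hat G,Fp\rangle+\mathcal O(\epsilon a^2),$$
and $|\langle\hat G,Fp\rangle|\le\tau\|\hat G\|_J\|p\|_{FQ}\le2a\sqrt{\mathcal D}$.

Next, (12) and (13) give $\|g\|_J^2\le Ca^2/s$. Hence $\|g\|^2+\|p\|_Q^2\le\mathcal D+Ca^2/s$. By (6) and $\beta\asymp1$, the left side is comparable to $E_k$. In particular, $\|g_k\|^2\le CE_k$.

We now combine these estimates, using $1-\beta^2=2r/k+\mathcal O(k^{-2})$, Young's inequality and $k\ge\tau$. The result is

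$$\hat V^+\le\Big(1-\frac rk\Big)\hat V-cE_k+C\Big(\frac{\epsilon a^2}\tau+\frac{a^2}s+\frac{\tau a}{t^3}\Big). \tag{15}$$

*Step 4: unfreezing.* Multiply (14) by $t'^r$ and integrate, or multiply (15) by $(k+1)^r$ and sum. In the second case, use $(k+1)^r(1-r/k)=k^r(1+\mathcal O(k^{-2}))$. This gives (8) with $\hat V$ in place of $V$.

The two agree at time $t$. At time $t'$, we drop $h$ and replace $\hat G$ by $G$. By (12) and (13), this changes $\hat N$ and $\hat V$ by $\mathcal O(\epsilon a^2)$.

We then replace $Q$ by $Q'=\nabla^2\phi(\nu_{t'})$, which lies between $(1\pm C\epsilon)Q$. By monotonicity of the matrix inverse, $J'$ and $F'$ lie between $(1\pm C\epsilon)J$ and $(1\pm C\epsilon)F$, respectively. Moreover,
$$s|\langle G,(J'-J)v\rangle|=s^2|\langle J'G,(Q-Q')Jv\rangle|\le C\epsilon\tau a^2.$$
So $V(t')-\hat V(t')=\mathcal O(\epsilon a^2)$ and $N(t')\le Ca^2$. This proves (8).

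*Step 5: proof of (9).* Let $\hat E=\|G\|^2+\|v\|_Q^2=(1+\mathcal O(\epsilon))E$. By (6),
$$G=g-Qp+Q^{1/2}n_1,\qquad G^+=(I-Q)g+Q^{1/2}n_2,$$
with $\|n_1\|\le C\epsilon\|p\|_Q$ and $\|n_2\|\le C\epsilon\|g\|_Q$. We use the identity
$$\|g-Qp\|^2+\|p\|_Q^2-\|(I-Q)g\|^2-\|p-g\|_Q^2=\|g\|_{Q-Q^2}^2+\|Qp\|^2.$$
Together with $\|p\|_Q\le\|v\|_Q$, it yields
$$\hat E^+-\hat E\le-\big(\tfrac12-C\epsilon\big)\|g\|_Q^2-\|Qp\|^2+C\epsilon\|p\|_Q\big(\|g\|_Q+\|Qp\|\big)\le C\epsilon^2\hat E.$$
Iterating proves (9). ■

### D. Proof of Theorem 3

We take $L=1$ throughout.

*Step 1: quadratic problems.* Let $\phi(\lambda)=\frac12\xi^2\lambda^2$ with $\xi\le1/2$ and $\lambda_0=1$. For the flow, the solution is a normalized Bessel function [11, §3.2 and §4]. For the iteration, [12, Theorem 1] gives
$$\nu_k=(1-\xi^2)^{(k+1)/2}\,\frac{C_{k-1}^{(r/2)}(\sqrt{1-\xi^2})}{C_{k-1}^{(r/2)}(1)},$$
where $C_k^{(r/2)}$ is a Gegenbauer polynomial. The standard asymptotics of these functions [17, §1.71 and Theorem 8.21.13] give, for $t\xi\ge1$ and $\sigma t\xi^2\le C$,

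$$\nu_t=c_r(t\xi)^{-r/2}e^{-\sigma t\xi^2/2}\Big[\cos\Theta+\mathcal O\Big(\frac1{t\xi}\Big)\Big],\qquad\Theta=t\xi-\frac{r\pi}4,\quad c_r>0. \tag{16}$$

We call the mode $\xi=1/K$ the *clock*. For large $K$, its equation shows that $\lambda_t\in[1/2,1]$ on $[0,K]$, and that $\lambda_t$ decreases there. On $[K/4,K]$ its speed is $\asymp1/K$. Differentiating or differencing the equation shows that its $i$-th derivatives or differences there are $\mathcal O(K^{-i})$.

These examples settle the saturated exponents. For $r>4$, the clock has $|g_K|\ge K^{-2}/2$. For $r<4$, choose $\xi\asymp1$ for the flow, or $\xi\asymp K^{-1/2}$ for the iteration, so that the cosine in (16) is one. For the iteration we do this at time $K+1$, since $g_K=\xi^2\nu_{K+1}/(1-\xi^2)$. Then $|g_K|\ge cK^{-r/2}$ or $|g_K|\ge cK^{-1-r/4}$, respectively.

It remains to treat $\alpha<1/(1+\sigma+\theta)$.

*Step 2: prescribing a trajectory.* We work first in $\mathbb R\oplus L^2(0,1/2)$. Let $B$ act as $1/K$ on the first component and as multiplication by $\xi$ on the second. We look for
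$$\phi(\lambda)=\tfrac12\|B\lambda\|^2+h(B\lambda).$$
The first component will follow the clock. We write $z^0(t)$ for the first component of $B\lambda_t$.

A curve $w(t)$ in $L^2$ will be the second component of $B\nu_t$. Associate with it curves $z$ and $n$ by

$$\begin{aligned}\text{flow:}\quad&z=w,&&B^2(z+n)=-\ddot w-\tfrac rt\dot w,\\\text{iteration:}\quad&z=w+\beta_t\big(w-w(t-1)\big),&&B^2(z+n)=z-w(t+1).\end{aligned} \tag{17}$$

Suppose that $w$ has the right initial data, and that $\nabla h(z^0,z)=(0,n)$ at all times of the method up to $K$. Then the method follows $w$, and $\|g_K\|\ge\|B(z+n)(K)\|$.

We will interpolate sequences when necessary. A sequence with $i$-th differences $\mathcal O(MT^{-i})$ up to a fixed order, where $T\ge1$, has a smooth interpolant with the same bounds on its derivatives. To get one, glue local Lagrange polynomials by a partition of unity. In particular, we regard $z^0$ as a smooth decreasing function on $[K/4,K]$.

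Let $\delta>0$ be a small constant and let $K$ be large in terms of $\delta$. The constants below are independent of $\delta$. Set
$$\epsilon_0=\delta K^{-\alpha/(1-\theta\alpha)},\qquad a=\epsilon_0^\theta/K,\qquad\tau=1/\omega_0=\epsilon_0K.$$
Set $\omega_1=1/16$ for the flow and $\omega_1=\epsilon_0$ for the iteration. Our restriction on $\alpha$ gives $\omega_0/\omega_1\to0$. We will construct $h$, constant near the origin, with

$$\|\nabla^2h\|\le C\epsilon_0,\qquad\|\nabla^3h\|\le C\epsilon_0/a,\qquad\|g_K\|\ge c\,\omega_1a. \tag{18}$$

*Step 3: the packet.* On $[K/4,K+3/\omega_1]$, define a frequency $\omega(t)$ by
$$\dot\omega=\epsilon\omega^2,\qquad\omega(K)=\omega_1,\qquad\epsilon=\epsilon_0\big[(\omega_0/\omega)^{1/2}+(\omega/\omega_1)^{1/2}\big].$$
The equation for $\omega^{-1/2}$ shows that $\omega_0/4\le\omega\le2\omega_1$, and that $\omega\asymp\omega_0$ on $[K/4,3K/4]$. Consequently,

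$$\epsilon\le C\epsilon_0,\quad\frac1K+\sigma\omega^2\le C\epsilon\omega,\quad\sigma\int\omega^2dt\le C,\quad\int\epsilon^2\omega\,dt=\int\epsilon\,\frac{d\omega}\omega\le C\epsilon_0. \tag{19}$$

Fix a smooth $\psi\ge0$ with compact support in $(1,2)$ and $\int\psi^2=1$. Put $m_2=\int x^2\psi(x)^2dx$. Define an amplitude $\ell(t)>0$ by

$$\frac d{dt}\ell^2=-\Big(\frac rt+\sigma m_2\omega^2\Big)\ell^2,\qquad\ell(K/2)=a. \tag{20}$$

By (19), $\ell\asymp a$. The packet is
$$w(t,\xi)=e(t,\xi)\cos\Theta,\qquad e(t,\xi)=\ell\,\omega^{-1/2}\psi(\xi/\omega).$$

Write $u=\mathcal O_*(M)$ if the time derivatives of $u$ satisfy $\|u^{(i)}\|\le CM\omega^i$, from order zero up to any fixed order. We have $\|\partial_t^ie\|\le Ca(\epsilon\omega)^i$. Taylor expansion of (17), together with (19), gives $z=\mathcal O_*(a)$ and

$$n=\frac1\xi\Big[2\dot e+\Big(\frac rt+\sigma\xi^2\Big)e\Big]\sin\Theta+\mathcal O_*(\epsilon^2a),\qquad\dot z=-\xi e\sin\Theta+\mathcal O_*(\epsilon\omega a). \tag{21}$$

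In particular, $n=\mathcal O_*(\epsilon a)$.

In $\langle n,\dot z\rangle$, write $\sin^2\Theta=(1-\cos2\Theta)/2$. The nonoscillating part of the leading term vanishes by (20). Integration by parts in $\xi$ gains a factor $1/(K\omega)\le C\epsilon$ in the oscillating part. Hence $|\langle n,\dot z\rangle|\le C\epsilon^2\omega a^2$. By (19), the work done by $n$ over any time interval satisfies

$$W:=\int\langle n,\dot z\rangle\,dt=\mathcal O(\epsilon_0a^2). \tag{22}$$

Let $\vartheta=\int\omega\,dt$. The same integration by parts gives $\|z\|\asymp\|dz/d\vartheta\|\asymp a$. For $t<t'$, it also gives

$$\begin{aligned}\|z(t)-z(t')\|^2&\ge\tfrac12\int\big|e(t,\xi)\,{\rm e}^{{\rm i}\xi t}-e(t',\xi)\,{\rm e}^{{\rm i}\xi t'}\big|^2d\xi-C\epsilon_0a^2\\&\ge ca^2\int\psi(x)^2\sin^2\!\big(x\,\omega(t')(t'-t)\big)\,dx-C\epsilon_0a^2.\end{aligned} \tag{23}$$

The last integral is bounded below whenever $\omega(t')(t'-t)$ is bounded away from zero, and $\omega(t')(t'-t)\ge\vartheta'-\vartheta$. For small $\vartheta'-\vartheta$ we use the derivative bounds instead. For small $\delta$, we conclude that

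$$\|z(\vartheta)-z(\vartheta')\|\ge ca\min\{1,|\vartheta-\vartheta'|\}. \tag{24}$$

*Step 4: a potential for the packet.* By (24) and the implicit function theorem, points $x$ in a tube of radius $c_1a$ around the curve, away from its ends, have a unique nearest point $z(\vartheta(x))$. The $i$-th derivatives of $\vartheta(x)$ are $\mathcal O(a^{-i})$.

Let $\kappa$ be a smooth cutoff equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. With $\vartheta=\vartheta(x)$, define
$$h_1(x)=\kappa\Big(\frac{\|x-z(\vartheta)\|^2}{c_1^2a^2}\Big)\big[W(\vartheta)+\langle n(\vartheta),x-z(\vartheta)\rangle\big].$$
Cut this off smoothly in $\vartheta$ near the two ends of the curve, leaving the time $K$ unaffected, and extend it by zero.

Since $dW/d\vartheta=\langle n,dz/d\vartheta\rangle$, we have $\nabla h_1(z)=n$ on the rest of the curve. By (21) and (22), $\|\nabla^ih_1\|\le C\epsilon_0a^{2-i}$ for $i\le4$. For small $c_1$, $h_1$ vanishes near the origin.

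Also, $z+n$ has norm $\asymp a$ and frequencies $\asymp\omega_1$ at time $K$. This gives the last bound in (18), once the method has been brought onto the packet. The next two steps do so.

*Step 5: launching for $r>4$.* Here $a=\tau/K^2$, which is comparable to the distance $z^0$ moves in one period.

Multiply $w$ by a smooth ramp in $t/K$ that vanishes for $t\le K/3$ and equals one for $t\ge K/2$. Extend the product by zero to earlier times. Let $\tilde z,\tilde n$ be the resulting curves (17). The calculation behind (21) still gives $\tilde n=\mathcal O_*(\epsilon_0a)$.

On $[0,K]$, the missing force $q=\tilde n-\nabla h_1(\tilde z)$ vanishes outside $[K/3-1,K/2+1]$. It satisfies $\|q^{(i)}\|\le C\epsilon_0a\tau^{-i}$ for $i\le3$.

Let $T(x^0)$ be the inverse of $z^0$ on $[K/4,3K/4]$. Then $|T^{(i)}|\le CK^{i+1}\le C\tau a^{-i}$ for $1\le i\le3$. With $T=T(x^0)$ and a large constant $C_1$, put
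$$h_0(x^0,x)=\kappa\Big(\frac{\|x\|^2}{C_1^2a^2}\Big)\langle q(T),x-\tilde z(T)\rangle+\int_0^T\langle q,\dot{\tilde z}\rangle\,dt.$$
Extend $h_0$ by constants outside this range of $x^0$.

Along the trajectory, $\nabla h_0=(0,q)$. The chain rule gives $\|\nabla^ih_0\|\le C\epsilon_0a^{2-i}$ for $i=2,3$. Thus $h=h_0+h_1$ satisfies (18), with starting point $\lambda_0=(1,0)$.

*Step 6: launching for $r<4$.* Put $t_0=K/2$. Let $w^{\rm lin}$ be the trajectory for $h=0$ with initial value
$$w^{\rm lin}(0,\xi)=c_r^{-1}(t_0\xi)^{r/2}\,{\rm e}^{\sigma t_0\xi^2/2}\,e(t_0,\xi).$$
The corresponding multiplier has norm $\asymp a\,\omega_0^{-1}(K\omega_0)^{r/2}=1$.

By (16), on $[K/4,K]$ the curve $w^{\rm lin}$ is a smooth real envelope times $\cos\Theta$, up to an error $\mathcal O(\epsilon_0a)$. That envelope equals $e$ at time $t_0$. Hence $y=w^{\rm lin}-w$ is $\mathcal O(\epsilon_0a)$ for $|t-t_0|\le20\tau$.

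Subtract the equations (17) for $w^{\rm lin}$ and $w$. Reading derivatives as differences for the iteration, we get
$$\|\ddot y\|\le C\epsilon_0\big(a\tau^{-2}+\|\dot y\|/\tau\big).$$
On this interval, $\sup\|\dot y\|\le C\big(\sup\|y\|/\tau+\tau\sup\|\ddot y\|\big)$. So $\|\dot y\|\le C\epsilon_0a/\tau$. Differentiating the equation, and interpolating if necessary, gives $y=\mathcal O_*(\epsilon_0a)$.

For $t\ge t_0-10\tau$, replace $w$ by a curve that passes from $w+y$ to $w$ by a smooth cutoff on $[t_0,t_0+\tau]$. The new force $n$ vanishes at all times of the method up to $t_0-1$. We may therefore multiply it by a cutoff that is zero for $t\le t_0-2\tau$ and one for $t\ge t_0-\tau$.

These changes alter $z$ and $n$ by $\mathcal O_*(\epsilon_0a)$, over boundedly many periods. So (22) and (24) still hold. Build $h_1$ as in Step 4, with $W$ measured from $t_0-2\tau$. It vanishes outside the tube around the part $t\ge t_0-2\tau$ of the curve.

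Estimate (23) uses the explicit form of the envelope only at the later time. So it also shows that the linear trajectory avoids this tube during $[K/4,t_0-10\tau]$, if $c_1$ is small.

Finally, let $h$ be $h_1$ times a smooth function of $Kx^0$ that vanishes at the clock values for $t\le K/4$ and equals one at those for $K/3\le t\le K$. Each derivative of this factor costs $CK\le C/a$, so (18) holds. The method follows $w^{\rm lin}$ and then the packet.

*Step 7: the constrained problem.* In both cases $\phi$ is minimized at $0$, and $R\asymp1$.

For the iteration, restrict $\phi$ to the span $\mathcal S$ of $\lambda_0,g_0,\dots,g_K$. This leaves the iterates unchanged. For the flow, choose a finite-dimensional $\mathcal S\ni\lambda_0$ that approximates the compact set $\{g_t:t\le K\}$. By Gronwall's inequality, the restricted flow has a final gradient arbitrarily close to $g_K$.

Let $\Psi$ be the restriction of $\frac12\|\cdot\|^2+h$ to $B\mathcal S$. Take $f=\Psi^*$, $A=-(B|_{\mathcal S})^\top$ and $b=0$. Then $-d(\lambda)=\Psi(B\lambda)$. The quadratic examples of Step 1 arise in the same way, with $h=0$. One may add an unconstrained quadratic variable so that the feasible set is infinite.

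We have $\nabla^2f(x)=[\nabla^2\Psi(\nabla f(x))]^{-1}$. Hence (18) gives $\|\nabla^2f-I\|\le C\epsilon_0$ and
$$\chi\le C\epsilon_0a^{-\alpha}=C\delta^{1-\theta\alpha}.$$
Both bounds are below $\eta$ for small $\delta$. Also, $\nabla^2\phi\preceq I/2$ because $\|B\|\le1/2$.

With $\delta$ fixed, $\omega_1a$ is a positive constant times $K^{-1/(1-\theta\alpha)}$ for the flow, and times $K^{-(1+\alpha)/(1-\theta\alpha)}$ for the iteration. These are the exponents (5). ■
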